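# Diversity Limits of ARQ and HARQ on a Packet Erasure Link with Feedback Latency

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a slotted link with packet error rate $p$, a round-trip time of $R\ge2$ slots and a deadline of $d$ slots, multi-process ARQ has a delay violation probability (DVP) of at least $p^{\lceil d/R\rceil}$. Immediate feedback gives order $p^d$. We ask how much of this loss is unavoidable. We assume Bernoulli arrivals, independent erasures, one packet-sized payload per slot, and error-free feedback and control signalling. We study the diversity order, which is the exponent of $p$ in the DVP as $p\to0$.

For schemes that repeat or linearly combine whole packets, the best order at fixed $R$ is $d-\sqrt{2R(H_R-1)d}+O_R(1)$, where $H_R$ is the harmonic number. Over all codes and packet sizes, the loss is only logarithmic. As $R$ and $d/R$ both grow, the best order is
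$$d-(1+o(1))\frac R\kappa\ln\frac dR,\qquad \kappa=-\sum_{j\ge1}(1-2^{-j})\ln(1-2^{-j})=0.8015\ldots$$
We also find the coefficient of the logarithm for $R=2$ and $R=3$, and place it between $R$ and $1.248R$ for every $R$. The scheme splits sufficiently long packets into fragments. The converse holds for nonlinear and randomised codes.

## I. Introduction

Low-latency wireless services require each packet to arrive before a deadline with very high probability. Automatic repeat request (ARQ) and hybrid ARQ (HARQ) provide this reliability cheaply, since they spend extra slots only on packets that fail. However, a failure is reported only after a round-trip time (RTT) of several slots. Practical systems keep the link busy in the meantime by running parallel processes.

Moothedath, Seo, Petreska, Kloiber and Gross [1] showed that this latency can raise the DVP by several orders of magnitude over the immediate feedback (IF) model. In their ARQ model, a packet gets at most $\lceil d/R\rceil$ attempts instead of $d$. Latency thus divides the exponent of the packet error rate (PER) by $R$.

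That analysis concerns a given protocol. It leaves open whether the loss is caused by the latency or by the protocol. A transmitter can repeat a packet without waiting for feedback, but each unnecessary copy delays every packet queued behind it. In this work, we determine the best balance between these two effects in the high-reliability regime, for long deadlines.

### A. Related Work

Queueing analyses of ARQ with delayed acknowledgements go back to Konheim [2] and to Anagnostou and Protonotarios [3]. The 5G models in [1], [4] continue this line. All of them fix the retransmission rule.

Sahai [5] found the best decay rate of the error probability with delay on erasure channels with feedback. He showed that a fixed feedback delay does not change this rate. That result takes $d\to\infty$ at fixed $p$. It suggests that latency should cost only $o(d)$ slots, but does not determine the cost. Joshi, Kochman and Wornell [6] studied throughput against in-order delay under block-wise feedback. Cohen et al. [7] designed adaptive network codes for long RTTs.

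Diversity orders over fading channels are known for ARQ with a limited number of rounds [8] and for streaming without feedback [9]. Streaming codes for worst-case erasures [10], [11] also work without feedback, and therefore need spare capacity. Here packets may arrive in every slot, so no spare capacity is guaranteed.

The idea of sending more copies after more failures is due to Weldon [12], and our whole-packet scheme uses it. The golden ratio, which we obtain for $R=2$, also appears in a different problem with delayed answers, the delayed binary search of [13]. We are not aware of earlier matching bounds on the diversity lost to feedback latency.

### B. Contributions

Our results concern the erasure model of Section II.

1. For fixed $R$, we find the best diversity order of whole-packet linear schemes to within an additive constant (Theorem 1). Plain repetition with a growing number of copies attains it.
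2. For sufficiently long packets, we give a splitting scheme whose diversity loss is at most $(R/\kappa)\ln(d/R)+45R$. It rests on a comparison with IF that holds for every arrival sequence and every placement of a given number of erasures (Lemma 6).
3. We prove a converse for all codes. It matches the leading term as $R$ and $d/R$ grow. We also obtain matching leading terms for $R=2$ and $R=3$ (Theorem 2).

Section II gives the model and reduces it to a worst-case problem. Sections III and IV treat whole-packet and unrestricted schemes. Each presents a scheme, proves a converse and then derives the diversity order. Section V evaluates the constants, and Section VI concludes.

## II. System Model and Problem Statement

### A. System Model

In each slot, a packet arrives independently with probability $f\in(0,1)$. The packets $U_1,U_2,\dots$ are independent uniform strings of $B$ bits, and packet $j$ arrives in slot $a_j$. We measure data and entropy in units of $B$ bits.

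In slot $t$, the transmitter sends a $B$-bit payload $X_t$. It is erased with probability $p$, independently of everything else. Otherwise it is received correctly, and the slot is a *success*. Let $A$ be the set of successes, and let $\tau_t=|A\cap[1,t]|$, with $\tau_t=0$ for $t\le0$.

The outcome of slot $t$ is *reported* to the transmitter at the start of slot $t+R$, where $R\ge2$. Until then, the contents of slot $t$ are *in flight*. Thus $X_t$ may be any function of the packets that have arrived, their arrival times, the set $A\cap[1,t-R]$ and shared randomness.

The receiver knows the arrival times, the erasure positions and the shared randomness, and hence the schedule. It learns about packet contents only through the payloads. Packet $j$ is *late* if it is not decoded correctly by the end of slot $a_j+d-1$.

This is the ARQ link of [1] with the transmission rule left free. In terms of the decoding delay $\zeta$ and feedback delay $\delta$ used there, $R=1+\zeta+\delta$, and $d$ is the target delay in slots minus $\zeta$.

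In a *whole-packet scheme*, packets are elements of a finite field and each payload is a linear combination of them. The coefficients do not depend on packet contents. This class contains multi-process ARQ, all repetition policies and packet-level linear network codes.

### B. Problem Statement

The DVP is the upper limit, as $T\to\infty$, of the expected number of late packets arriving in $[1,T]$, divided by $fT$. A family of schemes indexed by $p$ has *diversity order*
$$\liminf_{p\to0}\frac{\ln \mathrm{DVP}}{\ln p}.$$
Let $\Delta(d,R)$ be the supremum over all families and packet sizes. Let $\Delta_{\rm wp}(d,R)$ be the supremum over whole-packet families. Both are at most $d$, since all $d$ slots available to a packet may be erased.

We write $O_R(\cdot)$ when the implied constant depends on $R$, and put
$$G=\sum_{c=1}^{R-1}\frac{R-c}{c}=R(H_R-1),\qquad \kappa=-\sum_{j\ge1}(1-2^{-j})\ln(1-2^{-j}).$$

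#### Warm-up: Counting Delay in Successes

First-come-first-served ARQ with IF delivers packet $j$ in success number
$$\theta_j=\max(\theta_{j-1},\tau_{a_j-1})+1,\qquad \theta_0=0.$$
For every $t_0<a_j$, it follows that
$$\theta_j\ge\tau_{t_0}+\#\{i\le j:a_i>t_0\}.\tag{1}$$

A scheme has *lag $\mu$ against $N$ erasures* if each packet $j$ can be decoded from the first $\theta_j+\mu$ successes. This must hold for every arrival sequence and every pattern with at most $N$ erasures in total.

For the converses, we let one packet arrive in every slot. A *history* is a success set $A$ within an initial interval of slots, and $Y_A$ denotes the payloads received. The pair $(N,\mu)$ is *admissible* for a class of schemes if, for every $T$ and $\xi>0$, some deterministic scheme in the class satisfies
$$H(U_1,\dots,U_{|A|-\mu}\mid Y_A)\le\xi\tag{2}$$
for all histories of length at most $T$ with at most $N$ erasures.

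**Lemma 1.** *Let $N,\mu\ge0$ be integers with $N+\mu+1=d$. The following hold both for unrestricted and for whole-packet schemes.*

*(a) If a scheme has lag $\mu$ against $N$ erasures, then diversity order $d-\mu$ is attainable.*

*(b) If a family has diversity order greater than $N$, then $(N,\mu)$ is admissible.*

*Proof.* (a) With at most one arrival per slot, induction gives $\theta_j\le a_j$. Under at most $N$ erasures, success number $\theta_j+\mu$ therefore occurs by slot $a_j+\mu+N=a_j+d-1$.

Restart the scheme whenever $d$ consecutive slots pass without an arrival. If its rules ever become impossible to follow, let it stay silent until the next restart. The cycle length $S$ has finite moments and is independent of the erasures. A packet can be late only in a cycle with more than $N$ erasures. The expected number of late packets per cycle is thus at most $\mathbb E[S^{N+2}]p^{N+1}$. The renewal reward theorem gives $\mathrm{DVP}=O(p^{N+1})$.

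(b) Suppose that (2) fails for every deterministic scheme, for some $T$ and $\xi$. Extend a failing history by erasures until it has exactly $N$ of them. Its length is then $|A|+N$, so the deadlines of the first $|A|-\mu$ packets have passed. By Fano's inequality, one of them has error probability at least some $\epsilon_0>0$ that depends only on $T$ and $\xi$.

Now take any scheme and divide time into blocks of $T+N$ slots. Condition on the shared randomness and on everything before a block, and reveal these to the receiver. What remains is a deterministic scheme of the same class, up to known additive constants. With probability at least $f^{T+N}(1-p)^Tp^N$, the block has an arrival in every slot and begins with the extended failing history. Hence $\mathrm{DVP}\ge cp^N$ for $p\le1/2$, with $c>0$ independent of the scheme. ∎

A family of order $\Delta'>0$ therefore gives an admissible pair with
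$$N=\lceil\Delta'\rceil-1,\qquad \mu=d-\lceil\Delta'\rceil\le d-\Delta'.\tag{3}$$

The *waste* of a history is $w(A)=|A|-H(Y_A)$. It is nonnegative and cannot decrease when the history is extended. By (2),
$$w(A)\le\mu+\xi.\tag{4}$$
Both converses work by forcing the waste above this limit.

## III. ARQ: Whole-Packet Retransmissions

### A. Retransmission Scheme

A packet is *open* from its arrival until a successful copy is reported. A *duplicate* is a successful slot carrying a packet that was already delivered.

Fix $\mu$. When packet $j$ is first sent, let $w$ be the number of duplicates reported so far, and set
$$K_j=\max\{1,\lfloor(\mu-3R^2-w)/G\rfloor\}.$$
If $e_j$ copies of packet $j$ have been reported erased, its *quota* is $\min\{R,1+\lfloor e_j/K_j\rfloor\}$. A packet that has not been sent has quota one.

In each slot, send the oldest open packet that has fewer copies in flight than its quota. If there is none, stay idle.

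**Lemma 2.** *For a suitable $\mu=\sqrt{2GN}+O_R(1)$, this scheme has lag $\mu$ against $N$ erasures.*

*Proof.* All duplicates of packet $j$ are sent while its first successful copy is in flight. Their number is therefore less than its quota, and so at most $e_j/K_j$. Charge $K_j$ erasures to each of them.

The $i$th duplicate overall is charged at least $(\mu-3R^2-i)/G-1$. Reaching $\lfloor\mu-3R^2-G\rfloor$ duplicates would thus take $\mu^2/(2G)-O_R(\mu)$ erasures. Choose $\mu$ so that this exceeds $N$. Then every packet satisfies
$$GK_j+w+3R^2\le\mu.\tag{5}$$

Let packet $j$ be first sent in slot $t_1$ and delivered in slot $t_2$. Let $t_0$ be the last idle slot before $a_j$, or zero if there is none. Every success in $(t_0,t_2]$ is of one of three kinds.

*First deliveries of packets $i\le j$.* At $t_0$, every open packet has a copy in flight, so fewer than $R$ are open. By (1), there are at most $R+\theta_j-\tau_{t_0}$ such deliveries.

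*Duplicates of older packets.* At $t_1$, exactly $w$ duplicates have been reported. Any older packet that produces a further one has a copy in flight at $t_1$. There are fewer than $R$ such packets, each with fewer than $R$ duplicates. The total is at most $w+R^2$.

*Slots in which $j$ is skipped because its quota is full.* Cover these slots by disjoint blocks of $R$ slots, starting each block at the first uncovered one. Suppose the quota at the start of a block is $c$, so that $c\le R-1$. The $c$ copies in flight were erased, and they are reported within the block.

Any $R$ consecutive slots contain at most a quota of copies, so the quota is not full in a slot in which a copy is reported. The block therefore contains at most $R-c$ skipped slots. It also raises $e_j$ by at least $c$, so at most $\lceil K_j/c\rceil$ blocks start with quota $c$. In all, there are at most $GK_j+R^2$ skipped slots.

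Adding the three counts and using (5) gives $\tau_{t_2}\le\theta_j+\mu$. ∎

### B. Converse

**Lemma 3.** *If $(N,\mu)$ is admissible for whole-packet schemes, then*
$$N\le\frac{\mu^2}{2G}+O_R(\mu+1).$$

*Proof.* Take $T$ large and $\xi<1$. Entropies are now ranks, so (2) and (4) hold with $\xi=0$. Suppose that $N$ is large enough to cover every history considered below.

Start from a history $A$ with waste $w\le\mu$. Its payloads have rank $|A|-w$. Hence some packet $V$ among the first $|A|-w+1$ lies outside their span. By (2), $V$ must be decodable after $\mu-w+1$ further successes.

Continue the history by erasing exactly those slots whose reception would put $V$ in the span. This continuation has at most $\mu-w$ successes. Let $u_1<u_2<\cdots$ be its erased slots, and put
$$K=\lceil(\mu-w+1+R^2)/G\rceil.$$

We claim that $u_{e+c}<u_e+R$ for some $1\le c\le R-1$ and $e\le Kc$. Suppose not. Between erasures $K(c-1)+1$ and $Kc+1$, each group of $c$ consecutive gaps then contains at least $R-c$ successes. The total number of successes is at least
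$$\sum_{c=1}^{R-1}\lfloor K/c\rfloor(R-c)\ge KG-R^2>\mu-w,$$
which proves the claim.

Now turn $u_e,\dots,u_{e+c}$ into successes and end the history there. No payload changes, because slot $u_e$ has not yet been reported. Each of these $c+1$ payloads lies in the span of $V$ and the other received payloads. Together they raise the rank by at most one. The waste has therefore grown by at least $c$, at a cost of fewer than $Kc$ erasures.

Repeat until the waste exceeds $\mu$. Each step costs at most $c(\mu-w)/G+O_R(1)$ erasures, and
$$2c(\mu-w)\le(\mu+R-w)^2-(\mu+R-w-c)^2.$$
There are at most $\mu+1$ steps, so their total cost is at most $(\mu+R)^2/(2G)+O_R(\mu+1)$. Examining a continuation needs only $O_R(\mu+1)$ additional erasures. A larger $N$ would thus contradict (4). ∎

### C. Delay Violation Probability

**Theorem 1.** *For the link of Section II and each fixed $R\ge2$,*
$$\Delta_{\rm wp}(d,R)=d-\sqrt{2R(H_R-1)\,d}+O_R(1).$$

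*Proof.* Design the scheme of Lemma 2 for $d$ erasures. It has the same lag against fewer erasures, so Lemma 1(a) gives the lower bound on $\Delta_{\rm wp}$. For the upper bound, apply Lemma 3 to the pair (3). Since $N=d-\mu-1$, we obtain $\mu\ge\sqrt{2Gd}-O_R(1)$. ∎

## IV. HARQ: Partial Retransmissions and Parity

The square-root loss arises because one erasure can remove an entire packet. We now spread each retransmission over many slots. The undelivered part of a packet then shrinks geometrically with the number of successes, and nothing is received twice. Parity is sent only when the remainder is very small.

### A. Draining a Single Packet

A *draining rule with ratio* $\rho\in(0,1)$ specifies amounts $s_t\ge0$, each depending only on $A\cap[1,t-R]$, such that for all $A$ and $t$,
$$0\le1-\sum_{u\in A,\,u\le t}s_u\le\rho^{\tau_t},\qquad s_t\le\frac2R\rho^{\tau_{t-R}}.\tag{6}$$
Apply the first inequality to the pattern in which the last $R$ slots all succeed. It shows that $s_t$ can always be taken from data that is neither delivered nor in flight.

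To construct such rules, it is enough to find nominal amounts $s_t$ and a *stock* $M_t$, both determined by $A\cap[1,t-R]$, with $M_1=1$ and
$$M_t\ge M_{t-1}-s_{t-R}\mathbf 1\{t-R\in A\},\tag{7}$$
$$\sum_{u=t-R+1}^ts_u\le M_t\le\rho^{\tau_{t-R}}.\tag{8}$$
Indeed, (7) lets us add filler so that the amount not yet reported delivered is always $M_t$. By (8), we can draw $s_t$ from the part that is not in flight. We transmit only the true data drawn. The resulting amounts are at most $s_t$ and satisfy the first condition in (6).

**Lemma 4.** *If $\rho^{R-1}+\rho^R=1$, there is a draining rule with ratio $\rho$.*

*Proof.* Take $M_t=\rho^{\tau_{t-R}}$ and $s_t=(1-\rho)M_t$. A reported success lowers the stock by $(1-\rho)M_{t-1}\le s_{t-R}$, which gives (7). Moreover,
$$\sum_{i=0}^{R-1}s_{t-i}\le M_t(1-\rho)\sum_{i=0}^{R-1}\rho^{-i}=M_t.$$
This gives (8). The last equality also implies $1-\rho\le1/R$, and hence the bound on $s_t$ in (6). ∎

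For large $R$, this rule shrinks the data by a factor of about $2$ every $R$ successes. A better rule notices when a slot has delivered more than was needed, and lowers the next transmission by the excess. This leaves more data in reserve for the slots that follow.

**Lemma 5.** *For every $R\ge2$ and $\rho\in(e^{-\kappa/R},1)$, there is a draining rule with ratio $\rho$.*

*Proof.* We first obtain the ratio $e^{-h}$, where $h=\kappa/(R+1)$.

*Step 1: the rule.* Put $n(\lambda)=h^{-1}\ln(h/\lambda)$. Treat slots $t\le0$ as erased, with $s_t=\lambda_t=h$. For $t\ge1$, define
$$s_t=\begin{cases}\min(s_{t-R},\lambda_{t-1}),&t-R\notin A,\\ \big(\lambda_{t-1}-(s_{t-R}-\lambda_{t-1})^+\big)^+,&t-R\in A.\end{cases}$$
Then update the reference level $\lambda_t$ by
$$C_t(\lambda)=\tau_{t-R}+\#\{u\in(t-R,t]:s_u<\lambda\},$$
$$\lambda_t=\max\{\lambda\in(0,\lambda_{t-1}]:C_t(\lambda)\le n(\lambda)\}.$$
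The maximum exists because $C_t$ is bounded, nondecreasing and left-continuous, while $n(\lambda)\to\infty$ as $\lambda\to0$. We also have
$$s_t\le\lambda_{t-1}\le he^{-h\tau_{t-R-1}}.\tag{9}$$

Let $M_t=\Phi_t(\lambda_t)$, where
$$\Phi_t(\lambda)=\frac\lambda h+\lambda\big(n(\lambda)-\tau_{t-R}\big)-\sum_{u=t-R+1}^t(\lambda-s_u)^+.$$
Then $M_1=1$. The first two terms are the tangent to $x\mapsto e^{-hx}$ at $n(\lambda)$, evaluated at $\tau_{t-R}$. Convexity gives the right inequality in (8).

At $\lambda=\lambda_{t-1}$, a reported erasure gives $\Phi_t=\Phi_{t-1}$. A reported success gives
$$\Phi_t-\Phi_{t-1}\ge-\lambda+(\lambda-s_{t-R})^+-(s_{t-R}-\lambda)^+=-s_{t-R}.$$
In addition, $\Phi_t'=n-C_t<0$ almost everywhere on $(\lambda_t,\lambda_{t-1})$. This proves (7).

It remains to prove the left inequality in (8). Fix $t$, let $u$ range over $(t-R,t]$, and put $q=n(\lambda_t)-C_t(\lambda_t)\ge0$. Since
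$$M_t=\lambda_t/h+\lambda_tq+\sum_{u:\,s_u<\lambda_t}s_u,$$
we need to show that
$$\sum_{u:\,s_u\ge\lambda_t}s_u\le\lambda_t/h+\lambda_tq.\tag{10}$$

*Step 2: counting over one round trip.* Let $\Lambda=\lambda_{t-R}$, so that every $s_u\le\Lambda$. Define
$$c_u(\lambda)=\begin{cases}\mathbf 1\{s_{u-R}<\lambda\},&\lambda>\lambda_{u-1},\\ \mathbf 1\{u-R\in A\}+\mathbf 1\{s_u<\lambda\},&\lambda\le\lambda_{u-1},\end{cases}$$
and $C(\lambda)=\tau_{t-2R}+\sum_uc_u(\lambda)$.

If $\lambda_u<\lambda\le\lambda_{u-1}$, then $C(\lambda)=C_u(\lambda)>n(\lambda)$. For the same $\lambda$, we have $C_u(\lambda)\le C_{u-1}(\lambda)+2\le n(\lambda)+2$. Hence
$$0<C-n\le2\ \text{ on }(\lambda_t,\Lambda],\qquad (C-n)(\lambda_t)=-q.\tag{11}$$

Write $a=s_{u-R}$, $z=\lambda_{u-1}$ and $v=s_u$. The update rule leaves three possibilities:

- If $u-R\notin A$, then $c_u(\lambda)=\mathbf 1\{\lambda>a\}$.
- If $u-R\in A$ and $a\le z$, then $c_u$ is constant.
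- If $u-R\in A$ and $a>z$, then $v=(2z-a)^+$, and $c_u$ jumps by $+1$, $-2$ and $+1$ at $v$, $z$ and $a$, respectively.

*Step 3: a weight function.* Define
$$\gamma(x)=\begin{cases}x,&0\le x\le1/2,\\ \sum_{j\ge2}\min(1-x,2^{-j}),&1/2\le x\le1.\end{cases}$$
This continuous concave function rises to $1/2$ and returns to zero, and $\gamma(x)\le x$. Termwise integration gives
$$\int_0^1\frac{\gamma(x)}x\,dx=\frac12+\sum_{j\ge2}\Big[2^{-j}(\ln2-1)-(1-2^{-j})\ln(1-2^{-j})\Big]=\kappa.\tag{12}$$
Let $\Gamma(\lambda)=\gamma(\lambda/\Lambda)$ on $[\lambda_t,\Lambda]$, and $\Gamma=0$ elsewhere. Stieltjes integrals below are over $[\lambda_t,\Lambda)$ and include any jump at $\lambda_t$. We claim that
$$\frac{s_u}\Lambda\mathbf 1\{s_u\ge\lambda_t\}\le1+\int\Gamma\,dc_u.\tag{13}$$

In the first two cases of Step 2, the integral is nonnegative and (13) is immediate. In the third, the integral is $\Gamma(v)-2\Gamma(z)+\Gamma(a)$. If $v<\lambda_t$ or $v\le\Lambda/2$, then (13) follows from $2\Gamma(z)\le1$.

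Otherwise $v=2z-a$. Put $y=1-v/\Lambda>0$ and $x=1-a/\Lambda\le y$. The term of $\gamma$ with $2^{-j}=\beta$ contributes
$$2\min\Big(\frac{x+y}2,\beta\Big)-\min(y,\beta)-\min(x^+,\beta)$$
to $2\Gamma(z)-\Gamma(v)-\Gamma(a)$. This contribution is nonpositive when $\beta\ge y$, and at most $\min(\beta,y-\beta)$ when $\beta<y$. Let $\beta_0$ be the largest such $\beta$ below $y$. The contributions sum to at most
$$(y-\beta_0)+\beta_0/2+\beta_0/4+\cdots=y,$$
which proves (13).

Let $x_0=\lambda_t/\Lambda$. The function $\Gamma$ decreases by at most $1/2$ in total on $[\lambda_t,\Lambda]$. Integration by parts and (11) therefore give
$$\int\Gamma\,d(C-n)=\Gamma(\lambda_t)q-\int_{\lambda_t}^\Lambda(C-n)\Gamma'\,d\lambda\le x_0q+1.$$
By (12) and $\gamma(x)\le x$, we also have $\int\Gamma\,dn\le-(\kappa-x_0)/h$. Summing (13) over the $R$ slots yields
$$\sum_{u:\,s_u\ge\lambda_t}\frac{s_u}\Lambda\le R+1+x_0q-\frac{\kappa-x_0}h=\frac{x_0}h+x_0q.$$
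This is (10).

*Step 4: refinement.* Cut each slot into $k$ sub-slots that share its outcome, and run the rule for RTT $kR$ on them. The total amount assigned to slot $t$ depends only on slots up to $t-R$. The ratio per slot is $\rho_k=e^{-k\kappa/(kR+1)}$. By (9), the amount is at most $R^{-1}e^{1/R}\rho_k^{\tau_{t-R}}$, so (6) holds. Finally, $\rho_k\to e^{-\kappa/R}$, and (6) remains true when the ratio is increased. ∎

### B. Queueing Model

We now drain many packets at once. Packets may arrive in every slot, so the scheme must keep its slots full while it spreads the retransmissions.

**Lemma 6.** *Suppose that $1/(1-\rho)<2R$ and that draining rules exist for every ratio in $(\rho,1)$. For every $N\ge R$, there is a packet size and a scheme whose lag against $N$ erasures is at most*
$$\frac{\ln(N/R)}{\ln(1/\rho)}+45R.$$

*Proof.* Put
$$\eta=\frac1{10},\qquad\epsilon=\frac{\eta R}N,\qquad m=\Big\lfloor\frac{\ln(N/R)}{\ln(1/\rho)}\Big\rfloor+1.$$
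Increase $\rho$ to a rational number that still satisfies $\rho^m\le R/N$ and $1/(1-\rho)\le2R$.

*The scheme.* Data is *new* until it is first sent. It is *returned* if its latest transmission has been reported erased. Let $t_j$ be the slot of success number $\theta_j+40R$. The transmitter learns $t_j$ in slot $t_j+R$. Packet $j$ passes through up to three stages.

1. Before slot $t_j+R$, it requests in each slot the smaller of $\eta/R$ and its returned amount.
2. It then pauses until slot $t_j+2R$. If data remains, we will show that the amount is at most $\eta$. Pad it to $\eta$ with filler that is never transmitted. Run the draining rule, scaled by $\eta$, until $m$ successes of this stage have been reported.
3. At most $\epsilon$ is now unacknowledged. Encode it with a Reed–Solomon code of dimension $R$ and symbol size $\epsilon/R$. Send a fresh symbol in every slot until $R$ successes of this stage have been reported.

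Each slot serves Stages 2 and 3 first. It then serves Stage 1 requests, oldest first and possibly in part. The remaining space is filled with new data, oldest first.

Stages 2 and 3 last a bounded number of slots. On a bounded horizon, (6) is a finite system of rational linear inequalities, so it has a rational solution. All amounts are then multiples of one fragment size that depends only on $N$, $R$ and $\rho$. We take the fragments long enough to support the code.

We claim that, at the end of slot $t_j$, packet $j$ has no new data and at most $\eta$ undelivered data. We argue by induction on $j$. The $t_j$ increase, so up to slot $t_j$ the claim holds for every packet that has left Stage 1.

*Load of the later stages.* A slot contains new data of at most two packets. At most $2N$ packets are therefore hit by an erasure on their first transmission, and only these can reach Stage 2.

In slot $t$, the packets that have left Stage 1 have distinct nonnegative values of $\tau_{t-R}-\theta_i-40R$. For a packet that is pausing or in Stage 2, the number $r_i$ of reported Stage 2 successes is at least this value minus $2R$. Thus
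$$\sum_i\rho^{r_i}\le2R+\frac1{1-\rho}\le4R.$$
By (6), Stage 2 uses at most $8\eta$ of a slot. Stage 3 uses at most $2N\epsilon/R=2\eta$. Both stages therefore always fit.

Packets past Stage 1 hold at most $4\eta R+2N\epsilon\le R$ undelivered data. Each packet occupies fewer than $2R$ successes in Stage 3. All Stage 3 symbols ever received thus take at most $4N\epsilon\le R$ space. Everything else that is received is data not previously delivered.

*Backlog.* Let $Q$ be the amount of data that has been sent but not delivered. If all Stage 1 requests in a slot are met, they sum to at most one. Stage 1 packets then hold at most $R/\eta=10R$ returned data. Adding the data in flight and the later stages gives $Q\le12R$ at the end of that slot. In any other slot, no new data is sent, so $Q$ cannot grow. Hence $Q\le12R$ throughout.

*First transmission.* Suppose packet $j$ has arrived and still has new data at the end of slot $t\le t_j$. Let $t_0\le t$ be the last slot that was not full, or zero if there is none. Then $t_0<a_j$, and no new data was waiting at the end of $t_0$. The slots in $(t_0,t]$ are full and carry only packets $i\le j$. By (1),
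$$\tau_t\le\tau_{t_0}+12R+\#\{i\le j:a_i>t_0\}+R\le\theta_j+13R.$$
The slot $t'$ carrying the last new data of packet $j$ therefore satisfies $\tau_{t'}\le\theta_j+13R+1$.

*Progress in Stage 1.* From slot $t'+R$ onwards, packet $j$ has at most $(R-1)\eta/R$ data in flight at the start of a slot. While more than $\eta$ is undelivered, it therefore requests the full $\eta/R$.

At most $10R$ successes can meet this request. In every other such success, older packets take at least $19/20$ of the slot. They can take at most $12R+R$ successful space in total, so there are at most $14R$ of these successes. At most $\eta$ thus remains by success number $\theta_j+38R$. This proves the claim.

After $t_j$, the wait for Stage 2 takes at most $2R$ successes, and Stage 2 takes at most $m+R$. Any $R$ successes in Stage 3 then complete the packet. The lag is at most $m+44R$. ∎

### C. Converse

The converse starts a short burst of successes at a moment that the transmitter cannot predict. One round trip later, the transmitter sees the beginning of the burst but does not know whether it has continued. If it keeps sending the old information, it wastes slots when the burst has continued. If it does not, it makes little progress when the burst has ended.

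**Lemma 7.** *Let $0=b_0<b_1\le\cdots\le b_J$ be integers with $\sum_{i=1}^Jb_i=R$, and put $n_i=2b_i-b_{i-1}$. Suppose that $e^{-1/R}\le\rho<1$ and*
$$\sum_{i=1}^J(1-\rho^{n_i})\ge1.\tag{14}$$
*Then every admissible pair $(N,\mu)$ satisfies*
$$N\le7000\,k^5R\rho^{-\mu},\qquad k=\lceil(\mu+R)/b_1\rceil.$$

*Proof.* Suppose that $N$ is larger. Take $\xi<\min\{1,R\rho^{\mu+3R}/2\}$, and take $T$ large enough to contain all histories below. Put $L=32k^2R$. Note that $J\le k$ and $n_i\le2R$.

*Step 1: one episode.* Fix a history $A$ and a finite set $V$ of packets. All entropies and informations in this step are conditional on $Y_A$. Write $E=H(V)$.

For $0\le r<L$, let *branch $r$* extend $A$ by $r$ erasures followed by $2R$ successes. Index these successes by $0,\dots,2R-1$, and write $X^r_u$ for their payloads. The largest waste added by a branch is
$$\omega=\max_{0\le r<L}\big(2R-H(X^r_0,\dots,X^r_{2R-1})\big).$$
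Define nonnegative weights, extended additively to sets of indices, by
$$y_r(u)=1-H(X^r_u\mid V,X^r_0,\dots,X^r_{u-1}).$$
The chain rule shows that their total is at most $E+\omega$. For an interval $I$ and any set $S$ of earlier indices,
$$I(V;X^r_I\mid X^r_S)\le|I|-H(X^r_I\mid V,X^r_S)\le y_r(I).\tag{15}$$

Let *episode $(r,i)$* extend $A$ by $r$ erasures and then have successes exactly at the indices
$$[0,b_i)\ \cup\ [R+b_{i-1},R+b_i).$$
It has $n_i$ successes. Their payloads agree with those in branch $r$, since every slot reported by index $R+b_i-1$ has the same outcome in both. Let $g_{r,i}$ be the information about $V$ that these payloads give.

For $r\ge0$ and $b\le R$, let $\phi_r(b)$ be the information about $V$ in $b$ consecutive successes after $r$ erasures. By (15),
$$g_{r,i}\le\phi_r(b_i)+y_r\big([R+b_{i-1},R+b_i)\big).\tag{16}$$
The first $R$ payloads of a branch are the ones that would have been sent had the erasures continued. With $o_i=b_1+\cdots+b_{i-1}$, inequality (15) therefore also gives
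$$\phi_{r+o_i}(b_i)\le y_r\big([o_i,o_i+b_i)\big).\tag{17}$$

For fixed $r$, the $2J$ intervals in (16) and (17) are disjoint. Since $0\le\phi_r\le E$, shifting $r$ by $o_i$ changes a sum over $0\le r<L$ by at most $RE$. Hence
$$\frac1L\sum_{r=0}^{L-1}\sum_{i=1}^Jg_{r,i}\le E+\omega+\frac{JRE}L.$$
By (14), some $g_{r,i}$ is at most $1-\rho^{n_i}$ times the right side. After that episode, the remaining entropy of $V$ is
$$E'\ge\rho^{n_i}E-\omega-\frac E{32k}.$$
Since $\rho^{n_i}\ge e^{-2}>1/8$, one of the following holds:

- Some branch adds more than $E/(32k)$ to the waste.
- Some episode leaves $E'\ge\big(1-\frac1{2k}\big)\rho^{n_i}E$.

*Step 2: forcing waste.* Starting from a history $A$, let $V$ consist of the first $|A|+R$ packets. Then $E\ge R$. Append episodes for as long as the second alternative holds.

After at most $k$ episodes containing $s$ successes in total, the remaining entropy is at least $R\rho^s/2$. Each episode has between $b_1$ and $2R$ successes. If the process continued, it would reach $\mu+R\le s\le\mu+3R$ within $k$ episodes. The remaining entropy would then exceed $\xi$, contrary to (2).

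The first alternative must therefore occur while $s<\mu+R$. Appending that branch adds waste of at least
$$\frac{R\rho^{\mu+R}}{64k}\ge\frac{R\rho^\mu}{200k}.$$
The whole step uses at most $k(L+R)\le33k^3R$ erasures.

*Step 3: repetition.* Repeat Step 2 from the resulting history. After at most $201k^2\rho^{-\mu}$ repetitions, the waste is at least $kR>\mu+1$. Every history examined has fewer than $7000k^5R\rho^{-\mu}$ erasures. This contradicts (4). ∎

### D. Delay Violation Probability

**Theorem 2.** *For the link of Section II, let $R\ge2$ and $d\ge3R$.*

*(a) With an absolute implied constant,*
$$R\ln\frac dR-O\Big(R\ln\ln\frac dR\Big)\ \le\ d-\Delta(d,R)\ \le\ \frac R\kappa\ln\frac dR+45R.$$

*(b) If $R\to\infty$ and $d/R\to\infty$, at any relative speed, then*
$$\Delta(d,R)=d-(1+o(1))\frac R\kappa\ln\frac dR.$$

*(c) For $R\in\{2,3\}$, let $\rho_R\in(0,1)$ solve $\rho^{R-1}+\rho^R=1$. Then*
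$$\Delta(d,R)=d-\frac{\ln d}{\ln(1/\rho_R)}+O(\ln\ln d).$$
*In particular, the leading loss for $R=2$ is the logarithm of $d$ to the base of the golden ratio.*

*Proof.* For achievability, apply Lemma 6 with $N=d$, and then Lemma 1(a). Use Lemma 5 with $\rho=e^{-\kappa/R}$ for (a) and (b), and Lemma 4 for (c). In each case, $1/(1-\rho)<2R$.

For the converse, apply Lemma 7 to the pair (3). Since $d=N+\mu+1$, it gives $d/R\le7001k^5\rho^{-\mu}$. Suppose that $b_1\ge cR$ and $R\ln(1/\rho)\ge1/2$, as will hold below. Either $\mu\ge2R\ln(d/R)$, or $k=O_c(\ln(d/R))$. In both cases,
$$\mu\ge\frac{\ln(d/R)-O_c(\ln\ln(d/R))}{\ln(1/\rho)}.\tag{18}$$
It remains to choose the $b_i$ and $\rho$.

For (a), take $(b_1,b_2)=(\lfloor R/2\rfloor,\lceil R/2\rceil)$ and $\rho=e^{-1/R}$. Condition (14) becomes
$$e^{-1+x}+e^{-(1+3x)/2}\le1,$$
where $x=0$ for even $R$ and $x=1/R$ for odd $R$. The left side is convex in $x$ and is below one at $x=0$ and $x=1/3$.

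For (c), the same $b_i$ give $(n_1,n_2)=(2,1)$ for $R=2$ and $(2,3)$ for $R=3$. Thus (14) holds with equality at $\rho_R$, and $\rho_R\ge e^{-1/R}$.

For (b), fix $\kappa'\in(\kappa,1)$ and choose $J$ with $2^{-J}<1/2-2^{-\kappa'/\kappa}$. For $1\le i\le J$, define
$$\nu_i=-\ln\big(1-2^{-(J+1-i)}\big),\qquad x_i=\frac{\nu_i+x_{i-1}}2,\qquad x_0=0.$$
The $x_i$ are positive and increasing, and their sum is
$$\kappa_J=-\sum_{j=1}^J(1-2^{-j})\ln(1-2^{-j})<\kappa.$$
Choose integers $b_i=Rx_i/\kappa_J+O(1)$ with sum $R$, and let $\rho=e^{-\kappa'/R}$. Then $n_i=R\nu_i/\kappa_J+O(1)$. As $R\to\infty$, the left side of (14) tends to
$$\sum_{i=1}^J\big(1-e^{-\nu_i\kappa'/\kappa_J}\big)\ge1-2^{-\kappa'/\kappa}+\sum_{j=2}^J2^{-j}>1.$$
So (18) applies for all large $R$, with $c$ depending only on $\kappa'$. Letting $\kappa'$ decrease to $\kappa$ proves (b). ∎

## V. Numerical Evaluation

Table I lists the leading term of the diversity loss for fixed $R$ as $d\to\infty$. The entries are evaluations of the proved formulas, not simulations.

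**Table I.** Diversity lost relative to immediate feedback.

| $R$ | Multi-process ARQ [1] | Best whole-packet scheme | Best unrestricted scheme |
|---|---|---|---|
| 2 | $d/2$ | $1.41\sqrt d$ | $2.08\ln d$ |
| 3 | $2d/3$ | $2.24\sqrt d$ | $3.56\ln d$ |
| 4 | $3d/4$ | $2.94\sqrt d$ | between $4.75\ln d$ and $5.00\ln d$ |
| 8 | $7d/8$ | $5.24\sqrt d$ | between $9.87\ln d$ and $9.99\ln d$ |

The lower value for $R=4$ uses (18) with $(b_i)=(1,1,2)$ and $\rho=0.8105$. The one for $R=8$ uses $(b_i)=(1,2,5)$ and $\rho=0.9037$. The upper values are $R/\kappa$, rounded up. The limiting constant is thus accurate to about one percent already at $R=8$.

These are statements about long deadlines. The additive terms were not optimised, and the bounds do not identify the best scheme when the deadline spans only a few round trips.

## VI. Conclusion

On a packet erasure link with small PER and long deadlines, most of the diversity that multi-process ARQ loses to feedback latency can be recovered. Repeating whole packets reduces the loss to order $\sqrt d$, and linear combinations of whole packets improve on this by at most an additive constant. Splitting packets reduces the loss to order $R\ln(d/R)$. No code removes this logarithm, and its coefficient is asymptotically $R/\kappa\approx1.248R$.

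Three questions remain open. For fixed $R\ge4$, our upper and lower coefficients do not coincide. Our DVP results take $p\to0$ first and do not optimise the prefactor, which depends on $d$, $R$ and $f$. Finally, an erased slot carries no information in our model, so soft combining of failed transmissions needs a separate analysis.
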